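# KERNEL REGRESSION TILTED TO BE MONOTONE OR CONVEX UNDER HEAVY-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

We show that the tilting method of Hall and Huang, devised to make a kernel estimator monotone, also makes it robust, and we find the limits of this effect. Let the regression mean have slope bounded away from zero and infinity. Let the errors be independent, not necessarily identically distributed, with bounded moments of order $t\in(1,2]$, and measure error uniformly on an interior interval. With a smooth, compactly supported kernel and a bandwidth depending on $t$, the tilted Nadaraya–Watson and local linear estimators attain the minimax rate $n^{-(t-1)/(2t-1)}$, up to a logarithmic factor. No least squares estimator with a nonrandom penalty or constraint can improve on the slower worst-case rate $n^{-(t-1)/(2t)}$. Analogous results hold for convexity. For monotonized Nadaraya–Watson estimators, errors with Pareto tails and a range of bandwidths, we obtain the exact limit of the normalized uniform error. It is nonrandom, free of the error scale, and a step function of the tail index.

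*Key words and phrases.* Biased bootstrap, infinite variance, isotonic regression, minimax lower bound, outlier, power divergence.

## 1. Introduction

We study how few moments are needed by the method of Hall and Huang (2001). That method reweights the responses in a kernel estimator by the least amount, measured by a power divergence, that makes the estimator monotone. Its asymptotic theory assumes that the errors have a finite moment of order $t$, for an unspecified, sufficiently large $t$. With $h\asymp n^{-1/5}$ and a regression mean of positive slope, Hall and Huang's Theorem 4.3(a) then says that eventually no tilting takes place. They also raised the possibility that some methods of monotonizing have minimax advantages over others.

We show that their conclusion holds with $t=5/3$ and, in general, with no smaller $t$. Below that value the constraint becomes active, and it improves the estimator by an order of magnitude. A large error produces a bump that violates monotonicity. Tilting removes the violation by shrinking the responsible weight, and we prove that the disturbance to other weights is controlled by the number of outliers, whatever their size.

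This leads to a minimax advantage. Suppose the slope is bounded away from zero and infinity, the errors have bounded variances, and loss is the supremum norm on an interior interval. Then tilting attains the optimal rate $n^{-1/3}$, up to logarithms. Isotonic regression, monotone splines, and kernel smoothing before or after isotonic regression cannot improve on $n^{-1/4}$ with any nonrandom tuning. A polynomial gap of this kind exists for all $1<t<3$.

The closest work on the estimator itself is that of Du, Parmeter and Racine (2013), who extended it to several predictors and constraints, and proved consistency by comparison with the unconstrained estimator. That comparison cannot give our results, because here the unconstrained estimator is the less accurate of the two. The idea that tilting can downweight outliers is due to Hall and Presnell (1999), who imposed a constraint on dispersion for that purpose. In our setting the shape constraint alone has this effect.

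Zhang (2002) and Han and Wellner (2018) showed that shape-restricted least squares keeps its usual $L_2$ rate under essentially two moments; see also Baraud (2026). Han and Wellner (2019) and Kuchibhotla and Patra (2022) studied how heavy tails affect least squares over general classes, again in $L_2$. Our lower bound concerns the supremum norm and covers all penalties at once. Purpose-built robust estimators have been studied by Baraud and Maillard (2025) and Li and Neykov (2026), among others. We claim no novelty for the minimax exponent itself, whose lower bound adapts a construction of Devroye, Lerasle, Lugosi and Oliveira (2016). The new findings are that unmodified tilting attains it, that least squares methods do not, and that the error of tilting has an exact limit.

Section 2 defines the estimator and Section 3 illustrates the results. The theorems are stated in Section 4 and proved in Section 5.

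## 2. Methodology

We observe $Y_i=g(X_i)+\varepsilon_i$ at points $0\le X_1\le\dots\le X_n\le1$. Given a kernel $K$ and a bandwidth $h<1$, put $u_i=(x-X_i)/h$ and $S_k(x)=(nh)^{-1}\sum_i u_i^kK(u_i)$. We consider weight functions

$$A_i(x)=h^{-1}\{\alpha_0(x)+\alpha_1(x)u_i\}K(u_i). \tag{2.1}$$

Here $(\alpha_0,\alpha_1)=(1/S_0,0)$ for the Nadaraya–Watson estimator, and $(\alpha_0,\alpha_1)=(S_2,-S_1)/(S_0S_2-S_1^2)$ for the local linear estimator. For a probability vector $p$ let $\hat g(x|p)=\sum_ip_iA_i(x)Y_i$. The uniform vector $p_{\rm unif}$ gives the unconstrained estimator $\tilde g$.

Fix $0\le\rho\le1$. Define $\varphi$ by $\varphi(1)=\varphi'(1)=0$ and $\varphi''(w)=w^{\rho-2}$, with $\varphi(0)=1/\rho\in[1,\infty]$. Then

$$D(p)=\sum_{i=1}^n\varphi(np_i)$$

is the Cressie–Read divergence used by Hall and Huang, apart from an immaterial factor $n$ when $\rho=1$.

Let $\mathscr I$ be a compact subinterval of $(0,1)$. Take $r=1$ for monotonicity and $r=2$ for convexity. The tilted estimator is $\hat g=\hat g(\cdot|\hat p)$, where $\hat p$ minimizes $D(p)$ subject to $\hat g^{(r)}(\cdot|p)\ge0$ on $\mathscr I$. The constraint can be written as

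$$\sum_{i=1}^n p_i\,a_i(x)\ge0\quad\text{for all }x\in\mathscr I,\qquad a_i=n^{-1}Y_iA_i^{(r)}. \tag{2.2}$$

An outlier near an end of $\mathscr I$ need not violate (2.2). We therefore measure error on a fixed, nondegenerate compact interval $\mathscr I_0$ in the interior of $\mathscr I$.

## 3. Illustrations

EXAMPLE 1 (One outlier). This informal calculation indicates the mechanism. Take $g(x)=x$ and a regular design, with all errors zero except one, of size $V$, where $nh^2\ll V\ll n$. The outlier adds to $\tilde g$ a bump with height of order $V/(nh)$ and slope of order $V/(nh^2)$. Shrinking its weight until the curve increases leaves a bump with height of order $h$, whatever the value of $V$. Isotonic regression preserves the sum of the responses. It spreads the outlier over an interval of length about $(2V/n)^{1/2}$, and incurs an error of that size.

EXAMPLE 2 (Rates). Theorems 4.2 and 4.3 give the following worst-case uniform rates, with logarithmic factors omitted.

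| Constraint | Moments | Tilting, and minimax rate | Lower bound for least squares |
|---|---|---|---|
| Monotone | $t=3/2$ | $n^{-1/4}$ | $n^{-1/6}$ |
| Monotone | $t=2$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Convex | $t=3/2$ | $n^{-2/7}$ | $n^{-2/9}$ |
| Convex | $t=2$ | $n^{-2/5}$ | $n^{-1/3}$ |

EXAMPLE 3 (Student errors). Use the Nadaraya–Watson estimator with the biweight kernel and $h\asymp n^{-1/5}$. Let $g'$ be continuous and positive, and let the errors be any nonzero multiple of Student variables with 1.6 degrees of freedom. Theorem 4.4 gives, in probability,

$$h^{-1}\sup_{\mathscr I_0}|\hat g-g|\to\frac{3\sqrt3}{8}\,\sup_{\mathscr I_0}g',\qquad h^{-1}\sup_{\mathscr I_0}|\tilde g-g|\to\infty .$$

## 4. Theoretical properties

Our first result is deterministic. Let $\mathscr O$ be any set of indices. We call the corresponding observations *outliers*, and write $N(I)$ for the number of them whose design points lie in $I$. The theorem says that if the other observations are well behaved, then tilting is confined to small neighborhoods of the outliers. Nothing is assumed about the outlying responses.

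**THEOREM 4.1.** *Let each $a_i$ be continuous on $\mathscr I$ and vanish when $|x-X_i|\ge h$. Suppose that for some $\gamma>0$ and $L\ge18$, all $x\in\mathscr I$ and all intervals $I$,*

(a) $\sum_{i\notin\mathscr O}a_i(x)\ge\gamma$;

(b) $\max_{i\notin\mathscr O}|a_i(x)|\le\gamma/L$ *and* $\sum_{i\notin\mathscr O}a_i(x)^2\le\gamma^2/L$;

(c) $N(I)\le |I|/(10h)+L/6$.

*Then $\hat p$ exists and is unique. There is a number $\Delta$, with $0\le\Delta\le|\mathscr O|/(n-|\mathscr O|)$, such that $n\hat p_i=1+\Delta$ whenever $X_i$ is at distance at least $2h$ from all outliers.*

In the remaining results we assume that

$$\begin{gathered}K\text{ is a symmetric probability density vanishing outside }(-1,1),\\ \text{and }K^{(r)}\text{ is continuous and of bounded variation on the line.}\end{gathered}\tag{4.1}$$

The biweight kernel qualifies when $r=1$, and the triweight when $r=2$. We treat the design as nonrandom. We assume that for a positive density $f\in C^2[0,1]$, a constant $C$ and all intervals $I\subseteq[0,1]$,

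$$\Big|\#\{i:X_i\in I\}-n\int_If\Big|\le C\{(n|I|\log n)^{1/2}+\log n\}. \tag{4.2}$$

This holds for the regular design. By Bernstein's inequality it also holds for almost every sequence sampled independently from $f$.

Fix $M\ge2$. Let $\mathscr M_{r,t}$ be the class of models in which $g\in C^r[0,1]$, the errors are independent, and

$$\max_{0\le s\le r}\sup|g^{(s)}|\le M,\qquad \inf g^{(r)}\ge1/M,\qquad E\varepsilon_i=0,\qquad E|\varepsilon_i|^t\le M.$$

The function $g$ need not be positive. Define

$$\delta_n=n^{-r(t-1)/\{(r+1)t-1\}},\qquad \omega_n=n^{-r(t-1)/\{(r+1)t\}}.$$

The next theorem gives the rate of convergence. It also allows some responses to be replaced by arbitrary values, chosen after the sample has been seen.

**THEOREM 4.2.** *Assume (4.1) and (4.2).*

(a) *Let $1<t\le2$. Put $R=h^r/\delta_n$ and $\ell=\log n/\log R$. Suppose that $h=h(n)$ and $m=m(n)$ satisfy $R\ge\log n$, $0\le m\le R$ and $h(\ell+m)\to0$. Then for all large $n$ and every model in $\mathscr M_{r,t}$, the following holds with probability at least $1-n^{-2}$. For every sample obtained by altering at most $m$ responses, $\hat p$ exists and*

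$$\sup_{\mathscr I_0}|\hat g-g|\le C\{h(\ell+m)\}^r. \tag{4.3}$$

*The constant $C$ does not depend on the model in $\mathscr M_{r,t}$ or on the sequences $h$ and $m$.*

(b) *Let $r=1$ and $h\asymp n^{-1/5}$, and let $g'$ be continuous and positive on $[0,1]$. Suppose the errors are, in some nonrandom order, the first $n$ terms of an independent and identically distributed sequence with zero mean and $E|\varepsilon|^{5/3}<\infty$. Then almost surely $\hat p=p_{\rm unif}$ for all large $n$.*

With $m=0$ and $h^r=\delta_n\log n$, the bound (4.3) is $O\{\delta_n(\log n)^{r+1}\}$. If $R$ grows like a power of $n$, then $\ell$ is bounded and the error is $O(h^r)$.

We turn to lower bounds. A *penalized least squares estimator* is a rule that assigns to each $Y\in\mathbb R^n$ a vector $\check g$ of fitted values minimizing $\|Y-\mu\|^2+Q(\mu)$ over $\mu$. The function $Q:\mathbb R^n\to(-\infty,\infty]$ is not identically infinite and does not depend on $Y$. Otherwise it is arbitrary, and it need not be convex. Isotonic and convex regression are examples, as are constrained smoothing splines and regression splines.

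**THEOREM 4.3.** *Assume (4.2) and let $t>1$. There is $c>0$ such that the following hold for all large $n$.*

(a) *Every estimator $\check g$ satisfies $\sup_{\mathscr M_{r,t}}P(\sup_{\mathscr I_0}|\check g-g|\ge c\delta_n)\ge\frac12$.*

(b) *Every penalized least squares estimator satisfies*

$$\sup_{\mathscr M_{r,t}}P\Big\{\max_{X_i\in\mathscr I_0}|\check g_i-g(X_i)|\ge c\,\omega_n\Big\}\ge c, \tag{4.4}$$

*even if the supremum is restricted to identically distributed, symmetric errors.*

(c) *Let $r=1$ and $X_i=i/n$, and let $K$ satisfy (4.1) and $K(0)>0$. Then (4.4) also holds for isotonic regression preceded, or followed, by Nadaraya–Watson smoothing with any nonrandom bandwidth in $[1/n,1]$.*

Thus tilting is minimax up to a logarithmic factor when $1<t\le2$. Since $\mathscr M_{r,t}\subseteq\mathscr M_{r,2}$ for $t>2$, it improves on the methods in (b) and (c) by a power of $n$ whenever $1<t<2+1/r$. When $r=1$ and $h\asymp n^{-1/5}$, its error is $O_p(h)$ for every $t>4/3$. For $t<4/3$, no estimator achieves that order uniformly over $\mathscr M_{1,t}$.

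Our last theorem identifies the error exactly. Let $\kappa_j$ be the largest disturbance that $j$ kernel bumps can add to a line of unit slope without destroying monotonicity:

$$\kappa_j=\sup\Big\{\sup|\Psi|:\ \Psi=\sum_{l=1}^j\beta_lK(\cdot-s_l),\ \ \beta_l,s_l\in\mathbb R,\ \ \Psi'\ge-1\Big\}.$$

**THEOREM 4.4.** *Assume (4.1) and (4.2) with $r=1$, use Nadaraya–Watson weights, and let $g'$ be continuous and positive on $[0,1]$. Let the errors be independent, with a fixed common distribution having zero mean and satisfying*

$$y^\theta P(\pm\varepsilon>y)\to c_\pm\in(0,\infty)\quad\text{as }y\to\infty,$$

*where $1<\theta\le2$. Let $h\asymp n^{-\eta}$ with $\eta>0$, and put $\nu=(\theta-1)/\eta-2\theta+1$. If $1/(j+1)<\nu<1/j$ for an integer $j\ge1$, then, in probability,*

$$h^{-1}\sup_{\mathscr I_0}|\hat g-g|\to\kappa_j\sup_{\mathscr I_0}g',\qquad h^{-1}\sup_{\mathscr I_0}|\tilde g-g|\to\infty.$$

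*Moreover, $\kappa_1=\sup K/\sup|K'|$, $\kappa_j\le2j$, and $\kappa_j\to\infty$ as $j\to\infty$.*

The limit does not involve $\rho$, $f$ or $c_\pm$. When $\eta=1/5$ we have $\nu=3\theta-4$, so the ranges of $\theta$ belonging to successive $j$'s are separated by the points $4/3+1/(3j)$. Taking $\theta$ just below $5/3$ gives $P(\hat p=p_{\rm unif})\to0$. Hence the exponent in Theorem 4.2(b) cannot be reduced. Also, since $\kappa_j\to\infty$, the factor $\ell$ in (4.3) cannot in general be dropped. To see this, fix $t<2$, take $\theta$ slightly above $t$ and $\eta$ slightly below $(t-1)/(2t-1)$, and rescale the errors.

Some limitations should be noted. We have not found the exact logarithmic factor in the best rate for tilting, and the bandwidth that attains the rate depends on $t$. The upper bounds use the assumption $g^{(r)}\ge1/M$. Theorem 4.3(a) uses errors that are not identically distributed. Parts (b) and (c) do not cover data-driven tuning, robust loss functions, or the rearrangement method of Dette, Neumeyer and Pilz (2006).

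## 5. Technical arguments

Below, $c$ and $C$ denote positive constants whose values may change.

### 5.1. Proof of Theorem 4.1

*Step* (i) [Removing the normalization]. Put $\psi=\varphi'$. For $w>0$,

$$-w\psi(w)\le1-w,\qquad (w-1)\psi(w)\ge\frac{(w-1)^2}{1+|w-1|},\qquad \rho\varphi(w)-w\psi(w)=1-w. \tag{5.1}$$

Indeed, comparing $\psi'(w)=w^{\rho-2}$ with $w^{-2}$ gives $\psi(w)\ge1-1/w$. This proves the first relation, and the second for $w\ge1$. For $w<1$ the second follows from $\psi'\ge1$ on $(0,1]$. The third is checked by differentiation.

Write $a=(a_1,\dots,a_n)$, and let $v$ be the vector with $v_i=0$ for $i\in\mathscr O$ and $v_i=1$ otherwise. Consider minimizing $\sum_i\varphi(w_i)$ over the closed convex cone

$$\mathscr C=\{w\in[0,\infty)^n:\ w\cdot a(x)\ge0\text{ for all }x\in\mathscr I\}.$$

By (a), $\mathscr C$ contains $v$ and also a strictly positive vector. The criterion is strictly convex, lower semicontinuous and coercive, so it has a unique minimizer, denoted from now on by $w$. Each $w_i$ is positive, because $\psi(0+)=-\infty$.

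For any probability vector $p$ and $s>0$, direct calculation gives $\sum_i\varphi(snp_i)=n\varphi(s)+s^\rho D(p)$. Take $s=\bar w=n^{-1}\sum_iw_i$. Since $\mathscr C$ is a cone, it follows that $\hat p$ exists, is unique, and satisfies $n\hat p=w/\bar w$. Define $\Delta$ by $1+\Delta=1/\bar w$.

*Step* (ii) [Lagrange multipliers]. We claim that there are finitely many points $z_k\in\mathscr I$, possibly none, and numbers $\lambda_k>0$, such that

$$w\cdot a(z_k)=0,\qquad \psi(w_i)=\sum_k\lambda_ka_i(z_k)\quad\text{for all }i. \tag{5.2}$$

Let $Z$ be the zero set of $w\cdot a$ in $\mathscr I$. The convex hull of $\{a(z):z\in Z\}$ is compact and, by (a), omits the origin. So the cone it generates is closed. If the gradient $(\psi(w_i))_i$ were outside this cone, there would be a vector $y$ with $\sum_iy_i\psi(w_i)<0$ and $y\cdot a\ge0$ on $Z$. Adding a small multiple of $v$ to $y$, we could arrange that $y\cdot a>0$ on $Z$. Then $w+sy$ would belong to $\mathscr C$ for small $s>0$ and would improve on $w$. This proves the claim.

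By (5.2), $\sum_iw_i\psi(w_i)=0$. Hence (5.1) gives $n(1-\bar w)=\rho\sum_i\varphi(w_i)$. This vanishes if $\rho=0$. Otherwise it lies between $0$ and $\rho\sum_i\varphi(v_i)=|\mathscr O|$. The bounds on $\Delta$ follow.

*Step* (iii) [A local bound on the tilt]. By a *component* we mean a connected component of $\bigcup_k(z_k-h,z_k+h)$. By (5.2), $w_i=1$ if $X_i$ is in no component. Also, $a_i(z_k)=0$ unless $X_i$ and $z_k$ are in the same component. Therefore, for each component $I$ and any vector $y$,

$$\sum_{X_i\in I}\psi(w_i)(w_i-y_i)=-\sum_{z_k\in I}\lambda_k\;y\cdot a(z_k). \tag{5.3}$$

When $y=v$ the right-hand side is negative. Put $d_i=(w_i-1)^2/(1+|w_i-1|)$. The first two relations in (5.1) now give

$$\sum_{X_i\in I,\ i\notin\mathscr O}d_i\le-\sum_{X_i\in I,\ i\in\mathscr O}w_i\psi(w_i)\le N(I). \tag{5.4}$$

The sizes of the outliers do not appear in this bound. We shall also use the inequality

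$$|w_i-1|\le d_i^{1/2}+d_i, \tag{5.5}$$

which follows on solving the quadratic equation that defines $d_i$.

*Step* (iv) [Each $z_k$ is near an outlier]. Call $z_k$ *clean* if $(z_k-h,z_k+h)$ contains no outlier. For such a point, let $d$ be the sum of the $d_i$ over that interval. By (a), (b), (5.2), (5.5) and the Cauchy–Schwarz inequality,

$$\gamma\le\sum_i(1-w_i)a_i(z_k)\le\gamma\{(d/L)^{1/2}+d/L\}.$$

Hence $d>L/3$.

In a component $I$, select a maximal family of clean points at mutual distances at least $2h$, and let $J$ be its size. Their intervals are disjoint, so (5.4) gives $JL/3\le N(I)$, with strict inequality if $J>0$. Each point of $I$ is within $3h$ of a selected point or within $2h$ of an outlier in $I$. Since $L\ge18$,

$$|I|\le6hJ+4hN(I)\le5hN(I).$$

Condition (c) now gives $N(I)\le N(I)/2+L/6$, so $N(I)\le L/3$. Therefore $J=0$.

Thus every $z_k$ is at distance less than $h$ from an outlier. It follows that $w_i=1$ whenever $X_i$ is at distance at least $2h$ from all outliers. □

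### 5.2. Proof of Theorem 4.2

Put $T=nh^{r+1}$. Choose any $L=L(n)$ such that

$$(\log n+m)/L\to0,\qquad L\le R\log R. \tag{5.6}$$

One possibility is $L=R\log R$. Set $\tau=T/L$. The definition of $\delta_n$ gives $nhT^{-t}=R^{-t-(t-1)/r}$. Hence, for large $n$,

$$nh\tau^{-t}\le q\equiv R^{-(t-1)/(2r)}\to0. \tag{5.7}$$

Since $nh\to\infty$, we have $\tau\to\infty$ and $nh\le\tau^t\le\tau^2$. Consequently the right-hand side of (4.2) is $o(T)$ when $|I|\le2h$. Such an interval contains $O(nh)$ design points. All bounds in Steps (i)–(iv) are uniform in $x\in\mathscr I$ and over $\mathscr M_{r,t}$.

*Step* (i) [Weights and bias]. Let $U_k=(nh)^{-1}\sum_iu_i^kK(u_i)g(X_i)$. Integrating by parts against the discrepancy in (4.2), and using (4.1), we obtain, for $k\le2$ and $s\le r$,

$$U_k^{(s)}(x)=\int u^kK(u)(gf)^{(s)}(x-hu)\,du+o(h^{r-s}). \tag{5.8}$$

The same holds for $S_k$, with $g\equiv1$. Thus $\alpha_0\to1/f$ and $\alpha_1\to0$ in $C^r(\mathscr I)$. By (2.1) and (4.1),

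$$\max_i|A_i^{(s)}(x)|+\sum_{i<n}|A_{i+1}^{(s)}(x)-A_i^{(s)}(x)|\le Ch^{-s-1},\qquad s\le r. \tag{5.9}$$

Put $\bar g=n^{-1}\sum_iA_i\,g(X_i)=\alpha_0U_0+\alpha_1U_1$. By (5.8), $S_1$ and $U_1$ are $O(h)$, so $\bar g=U_0/S_0+O(h^2)$. By symmetry of $K$, $U_0=gf+O(h^r)$ and $S_0=f+O(h^r)$.

Moreover, $U_0$ and $U_1$ are bounded in $C^r(\mathscr I)$, so $\bar g^{(r)}=(U_0/f)^{(r)}+o(1)$. Apply Leibniz's rule in (5.8). Every factor other than $g^{(r)}$ is equicontinuous over the model, and so can be evaluated at $x$ with error $o(1)$. We conclude that

$$\bar g=g+O(h^r),\qquad \bar g^{(r)}(x)=\int K(u)g^{(r)}(x-hu)\,du+o(1). \tag{5.10}$$

*Step* (ii) [Number of outliers]. Let $\mathscr O$ consist of the altered indices and those with $|\varepsilon_i|>\tau$. Cover $[0,1]$ by consecutive cells of length $h$. Let $N_k$ count the indices with $|\varepsilon_i|>\tau$ in a given run of $k$ cells. By (5.7), $EN_k\le Ckq$, and so by independence $Eq^{-N_k}\le e^{Ck}$. With $C_1=10r/(t-1)$, Markov's inequality gives, for large $n$,

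$$P(N_k\ge k/40+C_1\ell)\le(e^Cq^{1/40})^kq^{C_1\ell}\le n^{-5}.$$

There are at most $n^2$ runs, and $1\le\ell\le\log n$. So with probability at least $1-n^{-3}$, whichever responses are altered,

$$N(I)\le|I|/(40h)+C\ell+m\quad\text{for all intervals }I. \tag{5.11}$$

*Step* (iii) [The other observations]. Let $\xi_i=\varepsilon_i1(|\varepsilon_i|\le\tau)$. The variables $\xi_i/\tau$ and $(\xi_i/\tau)^2$ are bounded by 1. Their variances, and the absolute values of their means, are at most $M\tau^{-t}$.

Consider a run of consecutive indices whose design points lie in an interval of length $2h$. Over this run the means and variances sum to $O(q)$. Bernstein's inequality shows that each of the bounds

$$\Big|\sum\xi_i\Big|\le11\tau\log n,\qquad \sum\xi_i^2\le11\tau^2\log n \tag{5.12}$$

fails with probability at most $2n^{-7}$. We work from now on on the event that (5.11) holds and (5.12) holds for all such runs. Its probability is at least $1-n^{-2}$.

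Define $g^\circ=n^{-1}\sum_{i\notin\mathscr O}A_iY_i$. Then

$$g^\circ-\bar g=n^{-1}\sum_iA_i\xi_i-n^{-1}\sum_{i\in\mathscr O}A_i\{g(X_i)+\xi_i\}.$$

To the first term and its derivatives, apply summation by parts with (5.9) and (5.12), noting that $\tau\log n=o(T)$. At each $x$ the second sum has $o(L)$ nonzero terms, by (5.6) and (5.11), and in each of them $g(X_i)+\xi_i=O(\tau)$. Thus

$$(g^\circ-\bar g)^{(s)}=o(h^{r-s}),\qquad s\le r. \tag{5.13}$$

Furthermore, with the maximum and sum taken over $i\notin\mathscr O$ such that $|X_i-x|<h$,

$$\max|Y_i|/T\le C/L,\qquad \sum(Y_i/T)^2\le C(nh+\tau^2\log n)/T^2\le C/L. \tag{5.14}$$

*Step* (iv) [Use of the shape constraint]. We apply Theorem 4.1 with $\gamma=1/(2M)$ and with $cL$ in place of $L$. Its condition (a) follows from (5.10) and (5.13), condition (b) from (5.9) and (5.14), and condition (c) from (5.11). Since $|\mathscr O|=O(1/h)$, we have $\Delta=O\{(nh)^{-1}\}=o(h^r)$.

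Call $x\in\mathscr I$ *clear* if it is at distance at least $3h$ from all outliers. At a clear point,

$$\hat g(x)=(1+\Delta)g^\circ(x)=g(x)+O(h^r). \tag{5.15}$$

An interval $I\subseteq\mathscr I$ without clear points is covered by the $3h$-neighborhoods of outliers. By (5.11),

$$|I|\le6h\{(|I|+6h)/(40h)+C\ell+m\}.$$

Hence, for a suitable $C$, each subinterval of $\mathscr I$ of length $H=Ch(\ell+m)$ contains a clear point.

Given $x\in\mathscr I_0$, choose clear points $x_1\in[x-H,x)$, $x_2\in(x,x+H]$ and $x_3\in[x+2H,x+3H]$. This is possible because $H\to0$. If $r=1$, then $\hat g(x_1)\le\hat g(x)\le\hat g(x_2)$, and (4.3) follows from (5.15).

If $r=2$, then $\hat g(x)$ lies below the secant of $\hat g$ through $x_1,x_2$, and above the secant through $x_2,x_3$. At $x$, each secant is a linear combination of two values of $\hat g$, with coefficients bounded by 3. By (5.15) and Taylor's theorem, both equal $g(x)+O(h^2+H^2)$. This proves part (a).

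*Step* (v) [Part (b)]. Take $t=5/3$, $m=0$ and $M$ sufficiently large. Then $R\asymp n^{3/35}$, so $\ell$ is bounded. By the Borel–Cantelli lemma, (5.11) and (5.13) hold almost surely for all large $n$. The moment condition implies that $\max_i|Y_i|=o(n^{3/5})=o(T)$ almost surely. Each interval of length $2h$ contains boundedly many outliers, so $\tilde g'=(g^\circ)'+o(1)$. Hence $\tilde g'>0$ on $\mathscr I$ for all large $n$. □

### 5.3. Proof of Theorem 4.3

Let $g_0(x)=x^r/r!$. Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. For $0<W\le1$ define the bump

$$\sigma(x)=b\,\chi\{(x-x_0)/W\},\qquad b=c_0W^r.$$

Choose $c_0$ so small that $|\sigma^{(s)}|\le\frac12$ for $s\le r$. Then $g_0$ and $g_0+\sigma$ are both admissible. We identify functions with their vectors of values at the design points.

*Part* (a). Take $x_0\in\mathscr I_0$, $W=c_1\delta_n^{1/r}$ and $\pi=b^{t/(t-1)}$. The first model has mean $g_0$ and zero errors. The second has mean $g_0+\sigma$ and errors $\sigma(X_i)(J_i/\pi-1)$, where the $J_i$ are independent Bernoulli variables with mean $\pi$. These errors have zero mean, and their absolute $t$th moments are at most $b^t(\pi^{1-t}+1)\le2$.

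Under the second model, the data equal those of the first with probability at least $1-CnW\pi$. This exceeds $\frac12$ if $c_1$ is small. On those data, any estimator errs at $x_0$ by at least $b/2$ under one of the two models.

*Part* (b). Adding the inequalities that define $\check g(y)$ and $\check g(y')$ gives the familiar monotonicity property of proximal maps,

$$\langle\check g(y)-\check g(y'),\,y-y'\rangle\ge0. \tag{5.16}$$

Put $V=n^{1/t}$ and $W=c_1(V/n)^{1/(r+1)}$, so that $b\asymp\omega_n$. Let $x_0=X_i$ lie in the middle half of $\mathscr I_0$. Take $y=g_0+Ve_i$, where $e_i$ is the $i$th unit vector, and $y'=g_0+\sigma$.

Suppose that on $\mathscr I_0$, $\check g(y)$ is within $b/4$ of $g_0$ and $\check g(y')$ is within $b/4$ of $g_0+\sigma$. Since $y-y'$ is supported in $\mathscr I_0$, the left-hand side of (5.16) is at most

$$-\tfrac12Vb+\tfrac32b\sum_k\sigma(X_k)\le-\tfrac12Vb+Cnb^2W=Vb\big(-\tfrac12+Cc_0c_1^{r+1}\big). \tag{5.17}$$

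This is negative for small $c_1$, a contradiction.

There are therefore two possibilities. Either the estimator errs by more than $b/4$ in some model with zero errors, and (4.4) holds. Or, for every such $i$, it errs by more than $b/4$ as an estimator of $g_0$ when the data are $g_0+Ve_i$.

In the second case let the errors equal $V$ and $-V$ with probability $1/(2n)$ each, and $0$ otherwise. Then $E|\varepsilon_i|^t=1$. Each of the samples $g_0+Ve_i$ has probability at least $1/(2en)$, and there are at least $cn$ of them. This proves (4.4).

*Part* (c). Let $\Pi$ denote isotonic regression, which satisfies (5.16) and is a Euclidean contraction. Let $G$ be the smoothing matrix, with bandwidth $h_1$. Its entries lie in $[0,C/(nh_1)]$, its row sums equal 1, and its column sums are bounded. Keep $W$ from part (b), and let $c_2>0$ be a small constant.

Suppose first that $h_1\ge c_2W$. Use a bump $\sigma$ centered in $\mathscr I_0$, with $c_2^2W$ in place of $W$. Bounding a squared Euclidean norm by the product of the maximum norm and the $\ell_1$ norm gives

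$$\|G\sigma\|^2+\|G^{\mathsf T}\sigma\|^2\le Cc_2\|\sigma\|^2.$$

So for both $\check g=\Pi G$ and $\check g=G\Pi$,

$$\langle\check g(g_0+\sigma)-\check g(g_0),\sigma\rangle\le\tfrac12\|\sigma\|^2.$$

If both noiseless errors are at most $\zeta$ on $\mathscr I_0$, the left-hand side is at least $\|\sigma\|^2-2\zeta\sum_k\sigma(X_k)$. Hence $\zeta\ge c\,\omega_n$.

Suppose next that $h_1<c_2W$, and return to the bumps of part (b). For $\Pi G$, apply (5.16) to $\Pi$ at $Gy$ and $Gy'$. Away from the boundary $G$ is a symmetric convolution. So $Ge_i$ is a probability vector supported where $\sigma=b$, while $G\sigma$ is nonnegative, is supported in $\mathscr I_0$ and has the same sum as $\sigma$. Thus (5.17) and the argument following it are unchanged.

For $G\Pi$, note that an increasing vector $\mu$ satisfies $(G\mu)_{k-d}\le\mu_k\le(G\mu)_{k+d}$, where $d=\lceil nh_1\rceil$. If $G\Pi y$ errs by at most $b/8$ on $\mathscr I_0$, then $\Pi y$ errs by at most $b/8+2Mh_1\le b/4$ on the support of $\sigma$. The same is true for $y'$. The argument of part (b) applies again, with $b/8$ in place of $b/4$. □

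### 5.4. Proof of Theorem 4.4

*Step* (i) [Reduction to the outliers]. Since $\nu>0$, we may choose $t\in(1,\theta)$ with $\eta<(t-1)/(2t-1)$. Then $R$ grows like a power of $n$. Apply Section 5.2 with $m=0$, $L=(\log n)^2$ and $M$ large. Now $T=nh^2$ and $nhT^{-\theta}\asymp h^\nu$. Because $g\in C^1$ is fixed and $K$ is symmetric, (5.8), (5.10) and (5.13) give

$$g^\circ=g+o(h),\qquad (g^\circ)'=g'+o(1). \tag{5.18}$$

Divide the outliers into *clusters*, meaning maximal runs with consecutive gaps at most $6h$. The probability that some interval of length $6jh$ contains $j+1$ outliers is $O\{h^{-1}(h^\nu L^\theta)^{j+1}\}$, which tends to 0. We may therefore assume that every cluster has at most $j$ members.

By Step (iv) of Section 5.1, each component lies in the $2h$-neighborhood of a single cluster, and so contains at most $j$ outliers. An interval $(x-h,x+h)$ meets at most two components. Hence, by (5.4), the $d_i$ with $i\notin\mathscr O$ sum to at most $2j$ over that interval. From (5.5) and (5.14), $\sum|w_i-1||Y_i|/T=O(L^{-1/2})$ over the same indices.

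Put $g_w=n^{-1}\sum_iw_iA_iY_i=\hat g/(1+\Delta)$, and recall that $\Delta=o(h)$. By (5.9) and (5.18), uniformly on $\mathscr I$,

$$g_w(x)=g(x)+\mathscr R(x)+\frac{h}{S_0(x)}\sum_{i\in\mathscr O}\frac{w_iY_i}{T}K\Big(\frac{x-X_i}{h}\Big),\qquad \mathscr R=o(h),\quad\mathscr R'=o(1). \tag{5.19}$$

The same representation holds for $\tilde g$, with every $w_i$ replaced by 1.

*Step* (ii) [Upper bound]. Let $x_0\in\mathscr I_0$. The sum in (5.19) vanishes at $x_0$ unless $x_0$ is within $h$ of a cluster. Write that cluster's contribution as $B(x)=h\Psi(x/h)/S_0(x)$, where $\Psi$ is a linear combination of at most $j$ translates of $K$. The function $B$ is supported in a subinterval of $\mathscr I$ of length at most $6jh$, on which no other cluster contributes.

On that subinterval, $g_w'\ge0$ implies $B'\ge-g'(x_0)-o(1)$. Since $B$ vanishes at both ends, $B=O(h)$. Consequently, for all $x$,

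$$\Psi'(x/h)=B'(x)S_0(x)+B(x)S_0'(x)\ge-f(x_0)g'(x_0)-o(1).$$

The definition of $\kappa_j$ gives $|B(x_0)|\le h\{\kappa_jg'(x_0)+o(1)\}$, uniformly in $x_0$. This proves the upper bound.

*Step* (iii) [Lower bound]. Fix an interior point $x_0$ of $\mathscr I_0$, and a nonzero function $\Psi=\sum_{l\le j'}\beta_lK(\cdot-s_l)$ with $j'\le j$, distinct $s_l$, nonzero $\beta_l$ and $\inf\Psi'>-1$. By slightly shrinking a nearly extremal function, we can make $\sup|\Psi|$ arbitrarily close to $\kappa_j$.

Take a small $\zeta>0$. In $(x_0-\zeta,x_0+\zeta)$ place at least $c/h$ disjoint blocks of length $2(\max_l|s_l|+10)h$. Call a block with center $x_*$ *successful* if it contains exactly $j'$ outliers, and these can be labeled $i_1,\dots,i_{j'}$ so that

$$|X_{i_l}-x_*-hs_l|<\zeta h,\qquad |\varepsilon_{i_l}/T-f(x_0)g'(x_0)\beta_l|<\zeta.$$

For each $l$, at least $cnh$ indices satisfy the first condition. By the tail assumption, each satisfies the second with probability at least $cT^{-\theta}$. The probability that the rest of the block has no outliers tends to 1. So blocks are successful independently, each with probability at least $ch^{\nu j}$. Since $\nu j<1$, a successful block exists with probability tending to 1.

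In such a block, use (5.19) for $\tilde g$, with $x=x_*+hu$. It shows that

$$h^{-1}(\tilde g-g)(x)-g'(x_0)\Psi(u)\quad\text{and}\quad \tilde g'(x)-g'(x_0)\{1+\Psi'(u)\} \tag{5.20}$$

are uniformly as small as we please, provided $\zeta$ is small and then $n$ is large. In particular, $\tilde g'>0$ throughout the block.

We claim that no $z_k$ lies within $h$ of the block's outliers. All other outliers are at least $9h$ away from these. So a component containing such a $z_k$ would lie inside the block. Taking $y=(1,\dots,1)$ in (5.3) would then give

$$0\le\sum_{X_i\in I}\psi(w_i)(w_i-1)=-\sum_{z_k\in I}\lambda_k\tilde g'(z_k)<0,$$

which is impossible.

Every $z_k$ is therefore at least $8h$ from the block's outliers, and $g_w=\tilde g$ within $6h$ of them. That region contains a point at which $|\Psi(u)|$ is maximal. By (5.20), $h^{-1}\sup_{\mathscr I_0}|\hat g-g|$ is at least $g'(x_0)\sup|\Psi|$, less an arbitrarily small amount, with probability tending to 1. Optimizing over $x_0$ and $\Psi$ proves the first limit.

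The existence of a successful block, and (5.20), did not use the condition on $\Psi'$. Applying them to $\Psi=\beta K$, with $\beta$ arbitrarily large, proves the second limit.

*Step* (iv) [The constants]. Since $K'$ is odd, $\beta K'\ge-1$ if and only if $|\beta|\le1/\sup|K'|$. This gives $\kappa_1$.

In general, $\Psi'\ge-1$ implies that $\Psi(u)$ is at most the distance from $u$ to the next zero on its right. Likewise, $-\Psi(u)$ is at most the distance to the next zero on its left. The support of $\Psi$ has measure at most $2j$, so $\kappa_j\le2j$.

Finally, convolve $K$ with a tent function of height $H$ and slopes $\pm\frac12$. The result has slope at least $-\frac12$ and maximum at least $H-\frac12$. Riemann sums for the convolution converge uniformly, together with their first derivatives. Hence $\kappa_j\ge H-1$ for all large $j$. Since $H$ is arbitrary, $\kappa_j\to\infty$. □
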